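# On the order of U-statistics that decide the convexity of a support

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delicado, Hernández and Lugosi decide whether the support of a density on $\mathbb R^d$ is convex by means of a U-statistic whose kernel depends on the whole sample. We ask whether a U-statistic with a deterministic kernel, compared with a deterministic threshold, can do the same, and what its order must be. All densities considered are bounded above and away from zero on a compact support whose boundary has zero volume. If the kernel may change with the sample size, a consistent rule exists if and only if the order is allowed to tend to infinity. Suppose that the density lies between known constants $c<C$ on its support and that, under the alternative, the midpoint of two observations leaves the support with probability at least $\delta$. Then the least order is $\log(1/\delta)\big/\log\frac{\sqrt C+\sqrt c}{\sqrt C-\sqrt c}$, up to an additive term bounded in terms of $C/c$. The least order is 3 for uniform densities. It is 4 if the density is Lipschitz under the null hypothesis and the boundary has finite upper Minkowski content. For uniform densities and a single locally integrable kernel used at all sample sizes, it is $d+3$.

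**MSC subject classifications:** Primary 62G10; secondary 52A22, 68Q17.

**Keywords and phrases:** Discernibility, U-statistics, convexity, set estimation, polynomial threshold functions, Chebyshev polynomials.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a distribution $\mu$ on $\mathbb R^d$ with density $f$, and write $S$ for its support, the smallest closed set of probability one. We wish to choose between

$$H_0:\ S\text{ is convex}\qquad\text{and}\qquad H_1:\ S\text{ is not convex}.$$

A decision rule is a sequence of measurable maps $T_n:(\mathbb R^d)^n\to\{0,1\}$, the value 1 standing for $H_0$. As in Dembo and Peres (1994), a rule is *consistent* on a class of densities if, for each member of the class, it almost surely makes only finitely many errors.

Let $\mathcal D(c,C)$ be the class of densities whose support is compact, has a boundary of zero volume, and on which $c\le f\le C$. We take $f=0$ off $S$. Let $\mathcal D$ be the union of these classes over $0<c\le C<\infty$. Delicado, Hernández and Lugosi (2014) constructed a rule that is consistent on $\mathcal D$. Their statistic averages, over all pairs of observations, a power of the distance from the midpoint of the pair to the nearest observation. They point out that this is not a U-statistic in the usual sense, since each summand involves the entire sample, and that this complicates its analysis. We ask whether the complication can be avoided. *How many observations must a kernel look at simultaneously in order to decide convexity?*

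A kernel of order $m\ge1$ is a Borel function $h:(\mathbb R^d)^m\to\mathbb R$. We write $U_n(h)$ for the average of $h(X_{i_1},\dots,X_{i_m})$ over all ordered $m$-tuples of distinct indices. Adding a dummy argument raises the order without changing $U_n(h)$. A *U-rule* is a rule of the form

$$T_n=\mathbb 1\{U_n(h_n)\le\tau_n\},$$

with deterministic kernels $h_n$ and thresholds $\tau_n$. It has order $m$ if every $h_n$ does. More generally, a test has *order $m$ and width $k$* if it is a function of $k$ such indicators, each with a kernel of order $m$. This covers two-sided tests and finite combinations of tests.

The available tests of convexity use the geometry of the whole sample. Aaron, Cholaquidis and Fraiman (2017) use maximal spacings. Cholaquidis, Fraiman, Moreno and Pateiro-López (2022) combine U-statistics over random simplices with an estimate of $S$. Steinerberger (2022) characterizes convex domains by a double integral, which involves the boundary and its normals. We know of no earlier result on the order that a U-rule needs.

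The closest precedent is the theory of perceptrons of Minsky and Papert (1969). They showed that convexity of a binary image has order three, while their "one-in-a-box" predicate has unbounded order. A perceptron sees which pixels are empty, whereas a kernel sees only sample points and must infer emptiness. We borrow their symmetrization method, and our lower bounds on $\mathcal D$ are statistical relatives of one-in-a-box. The least order of an unbiased kernel for a given functional goes back to Halmos (1946), but here the functional is not given. Lower bounds against thresholded polynomials of a sample have been obtained for high-dimensional problems by Diakonikolas, Kane, Liu and Pittas (2025). Their obstruction is a shortage of observations, while ours persists at every sample size.

In Section 2 we prove that no rule of bounded order and width is consistent on $\mathcal D(c,C)$ when $c<C$, and that U-rules of any diverging order suffice on $\mathcal D$. In Section 3 we find the order needed on $\mathcal D(c,C)$ to detect a given amount of non-convexity, with the sharp leading constant. Section 4 shows that the least order drops to 3 for uniform densities. It drops to 4 for a Lipschitz null hypothesis, under a mild condition on the boundary. Section 5 shows that for uniform densities and one fixed, locally integrable kernel the answer is $d+3$.

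We use the following notation throughout. Put

$$Y=\frac{X_1+X_2}{2},\qquad \pi(f)=\mathbb P\{Y\notin S\}.$$

Since $S$ is closed, $\pi(f)>0$ if and only if $S$ is not convex. Let $\chi_r$ be the uniform density on the ball $B(0,r)$, and let $f_r=f*\chi_r$. Hoeffding's (1963) inequality states that a kernel of order $m$ with $|h|\le H$ satisfies

$$\mathbb P\{|U_n(h)-\mathbb Eh|>t\}\le 2\exp\big(-\lfloor n/m\rfloor t^2/(2H^2)\big).$$

By the Borel–Cantelli lemma, if the orders and the suprema of the $|h_n|$ are bounded by a power of $\log n$, then

$$|U_n(h_n)-\mathbb Eh_n|\le n^{-1/3}\quad\text{for all large }n,\text{ almost surely}.\tag{1}$$

All the kernels that we construct are of this kind, so only their expectations need to be studied.

## 2. The impossibility of bounded order

The main result of this section is the following.

**Theorem 1.**

(i) *Let $(m_n)$ be a sequence of positive integers. A U-rule with kernels of orders at most $m_n$ that is consistent on $\mathcal D$ exists if and only if $m_n\to\infty$.*

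(ii) *Suppose that, for some $m$ and $k$, the test $T_n$ has order $m$ and width $k$ for infinitely many $n$. Then $(T_n)$ is not consistent on $\mathcal D(c,C)$ for any $0<c<C$.*

(iii) *Such a rule is not consistent on $\mathcal D$ even after the null hypothesis is reduced to the continuous positive densities on $[0,1]^d$.*

The negative statements follow from a finite-sample result. Near any null density, tests of bounded order and width are hardly better than tossing a coin, however large the sample.

**Proposition 1.** *Let $f_0\in\mathcal D$ have convex support $S$, let $m,k\ge1$ and let $\epsilon,\eta\in(0,1)$. There are finite sets of densities $\mathcal F_0,\mathcal F_1$ with the following properties.*

(a) *Each member of $\mathcal F_0$ has support $S$. Each member of $\mathcal F_1$ has as its support $S$ minus an open ball whose closure is interior to $S$.*

(b) *Each $f\in\mathcal F_0\cup\mathcal F_1$ satisfies $|f-f_0|\le\epsilon f_0$ on its support.*

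(c) *For every $n\ge m$ and every test $T$ of order $m$ and width $k$,*

$$\max_{f\in\mathcal F_1}\mathbb P_f\{T=1\}\ \ge\ \min_{f\in\mathcal F_0}\mathbb P_f\{T=1\}-\eta .$$

*Proof.* Fix an integer $L>m/\epsilon$. Identify subsets of $[L]=\{1,\dots,L\}$ with points of $\{0,1\}^L$, and let $\Omega$ be the family of subsets with at most $m$ elements. By Möbius inversion, a multilinear polynomial $G$ of degree at most $m$ is determined linearly by its values on $\Omega$. Hence there is a $\Lambda\ge1$, depending only on $L$ and $m$, such that

$$|G([L])|\le\Lambda\max_{v\in\Omega}|G(v)|.\tag{2}$$

Put $\theta=1/(2\Lambda)$. By Lemma 3 in the appendix, we can choose $N$ so large that the quantity $\beta_m(N,\theta)$ defined there is at most $\eta/(k|\Omega|)$.

Let $\mu_0$ have density $f_0$. Take open balls $B_1,\dots,B_N$ with disjoint closures in the interior of $S$ and with total $\mu_0$-mass at most $\epsilon/2$. Let $R=S\setminus\bigcup_jB_j$. For each $i\le n$ draw independently $Z_i$ from $\mu_0$, $Z_i'$ from $\mu_0(\cdot\mid R)$, and a uniform label $\ell_i\in[L]$. Given subsets $\omega=(\omega_1,\dots,\omega_N)$ of $[L]$, define

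$$X_i^\omega=\begin{cases}Z_i'&\text{if }Z_i\in B_j\text{ and }\ell_i\in\omega_j\text{ for some }j,\\ Z_i&\text{otherwise.}\end{cases}$$

This is an i.i.d. sample. Its density $f_\omega$ equals $(1-|\omega_j|/L)f_0$ on $B_j$, and lies between $f_0$ and $(1+\epsilon)f_0$ on $R$. Write $\omega^{j\to v}$ for $\omega$ with its $j$-th entry replaced by $v$, and set

$$\mathcal F_0=\{f_\omega:\omega\in\Omega^N\},\qquad \mathcal F_1=\{f_{\omega^{j\to[L]}}:\omega\in\Omega^N,\ j\le N\}.$$

Properties (a) and (b) hold.

Now fix the values of all $Z_i,Z_i',\ell_i$. Each $X_i^\omega$ then depends on at most one of the $NL$ bits of $\omega$. If $h$ has order $m$, the value $F(\omega)$ of $U_n(h)-\tau$ on the sample $X^\omega$ is therefore a polynomial of degree at most $m$ in these bits.

Let $\omega\in\Omega^N$, $j\in[N]$ and $v\in\Omega$ be independent and uniform. We claim that

$$\mathbb P\big\{|F(\omega^{j\to v})-F(\omega)|>\theta|F(\omega)|\big\}\le\beta_m(N,\theta).\tag{3}$$

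Indeed, take two independent uniform elements of $\Omega^N$, and let a uniform $x\in\{0,1\}^N$ select, in each coordinate, the entry of one of the two. The selected element, together with the one obtained by flipping $x_j$, has the law of $(\omega,\omega^{j\to v})$. Given the two elements, $F$ is a polynomial of degree at most $m$ in $x$. This proves (3).

It follows that, except for a fraction $\eta/k$ of the pairs $(\omega,j)$, we have $|F(\omega^{j\to v})-F(\omega)|\le\theta|F(\omega)|$ for *all* $v\in\Omega$. For such a pair, (2) applied to $G(v)=F(\omega^{j\to v})-F(\omega)$ gives

$$|F(\omega^{j\to[L]})-F(\omega)|\le\tfrac12|F(\omega)|.$$

Thus $\mathbb 1\{F\le0\}$ is unchanged when the ball $B_j$ is emptied. Applying this to each of the $k$ statistics, we see that $T$ is unchanged for all but a fraction $\eta$ of the pairs. Taking expectations over $Z_i,Z_i',\ell_i$ gives (c). ∎

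*Proof of Theorem 1.* For (ii), let $f_0$ be uniform on a cube of volume $2/(c+C)$, and take $\epsilon=(C-c)/(C+c)$ and $\eta=1/4$. The finite sets $\mathcal F_0$ and $\mathcal F_1$ lie in $\mathcal D(c,C)$. For a consistent rule, the maximum in (c) would tend to 0 and the minimum to 1, which is impossible.

For (iii), suppose that the rule is consistent. The continuous positive densities on $[0,1]^d$, with the supremum metric, form an open subset of a complete metric space. They are covered by the closed sets

$$E_l=\{f:\mathbb P_f\{T_n=1\}\ge3/4\text{ for all }n\ge l\}.$$

By Baire's theorem, some $E_l$ contains a ball around some $f_0$. Apply Proposition 1 to $f_0$, with $\eta=1/4$ and $\epsilon$ small. Mollifying $f-f_0$ and renormalizing shows that each $f\in\mathcal F_0$ is an $L^1$ limit of members of that ball. Hence $\mathbb P_f\{T_n=1\}\ge3/4$ for $f\in\mathcal F_0$ and $n\ge l$. By (c), some member of $\mathcal F_1$ is accepted with probability at least $1/2$ for infinitely many $n$, a contradiction.

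Necessity in (i) follows from (ii). For sufficiency we apply the idea of Delicado, Hernández and Lugosi to subsamples. Let $m=\min(m_n,\lceil\log n\rceil)$ and, once $m\ge3$, put

$$h_n(x_1,\dots,x_m)=\min\Big(1,\ \min_{3\le l\le m}\Big\|x_l-\frac{x_1+x_2}2\Big\|^d\Big),\qquad\tau_n=m^{-1/2}.$$

Under $H_1$ we have $\mathbb Eh_n\ge\mathbb E\min(1,\operatorname{dist}(Y,S)^d)>0$. Under $H_0$, shrinking $S$ towards a point $z\in S$ shows that $\mu(B(z,s))\ge as^d$ for all $s\le1$, where $a\in(0,1]$ does not depend on $z$. Therefore

$$\mathbb Eh_n\le\int_0^1(1-at)^{m-2}\,dt\le\frac1{a(m-1)}.$$

Consistency follows from (1). ∎

## 3. The order needed to detect a given non-convexity

Bounded order becomes possible once the hypotheses are separated. Fix $0<c<C$ and $\delta\in(0,1)$. Let $m^*$ be the least order of a U-rule that is consistent on

$$\{f\in\mathcal D(c,C):\ \pi(f)=0\ \text{ or }\ \pi(f)\ge\delta\}.$$

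**Theorem 2.** *Let $q=(\sqrt C+\sqrt c)/(\sqrt C-\sqrt c)$. In every dimension,*

$$\frac{\log\big(1/(7\delta)\big)}{\log q}\ <\ m^*\ <\ \frac{\log(4/\delta)}{\log q}+3 .$$

**Remark 1.** The two bounds differ by $3+\log28/\log q$, which depends on neither $\delta$ nor $d$. When $C/c$ is large, the coefficient of $\log(1/\delta)$ is approximately $\frac12\sqrt{C/c}$.

Chebyshev polynomials enter as they do in the work of Wu and Yang (2019) on estimating the size of a discrete support. The lower bound needs an additional step. The kernels may be arbitrarily large on rare events, so the sign of a U-statistic need not be that of its expectation. The next lemma, an adaptation of Minsky–Papert symmetrization, deals with this.

**Lemma 1.** *Let $\nu_1,\dots,\nu_N$ be probability measures, and write $\mu_p=\sum_jp_j\nu_j$. Let $A$ and $B$ be finite sets of probability vectors with rational entries. Suppose that a U-rule of order $m$ accepts with probability tending to one under $\mu_p$ for $p\in A$, and rejects with probability tending to one for $p\in B$. Then there is a homogeneous polynomial $P$ of degree $m$ with $P\le0$ on $A$ and $P>0$ on $B$.*

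*Proof.* Let $L\ge m$ be a common denominator of all the entries. For each $i$ draw independently a uniform label $\ell_i\in[L]$ and points $Z_{i,j}\sim\nu_j$, $j\le N$. Say that a map $\sigma:[L]\to[N]$ has type $p$ if it takes each value $j$ exactly $Lp_j$ times. In that case $(Z_{i,\sigma(\ell_i)})_{i\le n}$ is an i.i.d. sample from $\mu_p$.

There are finitely many maps $\sigma$. So for large $n$ there is an outcome of the labels and points on which the rule behaves as stated for every $\sigma$ with type in $A\cup B$. Fix this outcome, and let $F(\sigma)$ be the corresponding value of $U_n(h_n)-\tau_n$. It is a sum of terms, each depending on at most $m$ values of $\sigma$.

Let $\sigma$ be uniform among the maps of type $p$. The probability that it takes prescribed values at $s$ distinct labels, $s_j$ of these values being $j$, is $\prod_j(Lp_j)_{s_j}/(L)_s$, where $(x)_s$ is the falling factorial. The average of $F(\sigma)$ is therefore a polynomial in $p$ of degree at most $m$, and it has the required signs. Multiplying its monomials by powers of $\sum_jp_j$ makes it homogeneous. ∎

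*Proof of Theorem 2.* Let $\Psi_s(t)$ be the Chebyshev polynomial of the first kind of degree $s$, evaluated at $(C+c-2t)/(C-c)$. Then

$$|\Psi_s|\le1\ \text{ on }[c,C],\qquad\Psi_s(0)=\tfrac12(q^s+q^{-s}).$$

*Upper bound.* Take $s=\lceil\log(4/\delta)/\log q\rceil$, so that $\Psi_s(0)>2/\delta$, and write $\Psi_s(t)=\sum_j\gamma_jt^j$. With $r=1/\log n$, define a kernel of order $s+2$ by

$$h_n(x,x',z_1,\dots,z_s)=\sum_{j=0}^s\gamma_j\prod_{l=1}^j\chi_r\Big(z_l-\frac{x+x'}2\Big).$$

Its expectation is $\mathbb E\Psi_s(f_r(Y))$. Since $Y$ has a density, Lebesgue's differentiation theorem and bounded convergence show that this tends to $\mathbb E\Psi_s(f(Y))$. The limit is at most 1 when $\pi(f)=0$. When $\pi(f)\ge\delta$, it is at least $\delta\Psi_s(0)-(1-\delta)>1+\delta$. By (1), the threshold $1+\delta/2$ gives a consistent rule.

*Lower bound.* Suppose that a consistent U-rule has order $m$, where $q^{-m}\ge7\delta$. Let $t_0<\dots<t_m$ be the points of $[c,C]$ with $\Psi_m(t_j)=(-1)^j$. Let $w_j$ be the value at 0 of the $j$-th Lagrange basis polynomial for these nodes. Then

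$$\sum_jw_j=1,\qquad\sum_jw_jt_j^s=0\quad(1\le s\le m).\tag{4}$$

The sign of $w_j$ is $(-1)^j$, so $\sum_j|w_j|=\Psi_m(0)<q^m$. Move the nodes slightly within $[c,C]$ to make them rational, and recompute the $w_j$. These are now rational, (4) still holds, and $\sum_j|w_j|<q^m$.

Let $M$ be a common denominator of the $w_j$. Form a vector $a$ by listing each $t_j$ with $w_j>0$ exactly $Mw_j$ times. Form a vector $b$ by listing $M$ zeros, and each $t_j$ with $w_j<0$ exactly $M|w_j|$ times. By (4), the two vectors have the same length $N$ and the same power sums of degrees $1,\dots,m$. The proportion of zeros in $b$ is

$$\alpha=M/N>q^{-m}\ge7\delta.$$

For a permutation $y$ of $a$ or of $b$, define a density $g_y$ on $[-5u,5u]\times[0,1]^{d-1}$ that depends only on the first coordinate. It equals $t_m$ on the outer intervals $[-5u,-u]$ and $[u,5u]$, and equals $y_j$ on the $j$-th of $N$ equal subintervals of $[-u,u]$. The normalizing value of $u$ is rational and is the same for all $y$. Each $g_y$ belongs to $\mathcal D(c,C)$, and its support is convex when $y$ is a permutation of $a$.

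Let $y$ be a permutation of $b$. Each outer interval has probability at least $2/5$. Given that $X_1$ and $X_2$ fall in different outer intervals, the first coordinate of $Y$ has a triangular density on $[-2u,2u]$, which is at least $1/(4u)$ on $[-u,u]$. The empty subintervals have total length $2u\alpha$. Hence

$$\pi(g_y)\ge2\cdot\Big(\frac25\Big)^2\cdot\frac\alpha2>\delta .$$

The $g_y$ are rational mixtures of the uniform distributions on the $N$ inner slabs and on the outer region. The inner weights are proportional to $y$ and the outer weight is fixed. Lemma 1 thus yields a polynomial in $y$, of degree at most $m$, that is nonpositive at all permutations of $a$ and positive at all permutations of $b$. Averaging over permutations of the variables makes it symmetric and preserves these signs. But a symmetric polynomial of degree at most $m$ is a function of the first $m$ power sums, so it takes the same value at $a$ and at $b$. This contradiction completes the proof. ∎

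## 4. Rules of bounded order for regular densities

Let $\mathcal U$ be the class of uniform densities in $\mathcal D$. The volume of the support is not assumed known. Let $\mathcal L$ be the class of $f\in\mathcal D$ satisfying the following condition.

**Assumption 1.** *The set of points within distance $r$ of $\partial S$ has volume $O(r)$ as $r\to0$. If $S$ is convex, then $f$ is Lipschitz on $S$.*

The first requirement holds for every convex body. No separation between the hypotheses is imposed in this section.

**Theorem 3.** *In every dimension, the least order of a consistent U-rule is 3 on $\mathcal U$ and 4 on $\mathcal L$.*

**Remark 2.** By Theorem 1(iii), "Lipschitz" cannot be replaced by "continuous" in Assumption 1. The alternatives used in the proof of that result are cubes with a ball removed, so their supports satisfy the assumption.

*Proof.* *Order three suffices on $\mathcal U$.* With $r=1/\log n$, let

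$$h_n(x,x',z)=\chi_r(z-x)-\chi_r\Big(z-\frac{x+x'}2\Big),\qquad\tau_n=\sqrt r .$$

Then $\mathbb Eh_n=\mathbb Ef_r(X_1)-\mathbb Ef_r(Y)\to\pi(f)/\operatorname{Vol}(S)$, which is positive under $H_1$. Under $H_0$, we have $f_r\le1/\operatorname{Vol}(S)$, with equality at the points of $S$ farther than $r$ from $\partial S$. Since $Y\in S$ has a bounded density, $\mathbb Eh_n\le O(r)$. Now apply (1).

*Order four suffices on $\mathcal L$.* Put $M=2\lceil\log n\rceil$, $r=M^{-3}$ and $\tau_n=M^{-1/2}$. For $x,x'\in\mathbb R^d$, let $w_l=x+(l/M)(x'-x)$, and define

$$h_n(x,x',z,z')=\sum_{l=1}^M\big(\chi_r(z-w_l)-\chi_r(z-w_{l-1})\big)\big(\chi_r(z'-w_l)-\chi_r(z'-w_{l-1})\big).$$

Writing $W_l=X_1+(l/M)(X_2-X_1)$, we have

$$\mathbb Eh_n=\mathbb E\sum_{l=1}^M\big(f_r(W_l)-f_r(W_{l-1})\big)^2 .$$

Each $W_l$ has a density bounded by $2^dC$. So the event $E$ that all the $W_l$ are farther than $r$ from $\partial S$ has probability $1-O(Mr)$. Its complement contributes $O(M^2r)=O(1/M)$ to the expectation.

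Under $H_0$, on $E$, every ball $B(W_l,r)$ lies in $S$. Each difference is then $O(1/M)$ by the Lipschitz condition, and $\mathbb Eh_n=O(1/M)$. Under $H_1$, on $E$, each $f_r(W_l)$ is either 0 or at least $c$, and $f_r(W_0)\ge c$. If moreover $Y=W_{M/2}\notin S$, one of the differences is at least $c$ in absolute value. Hence $\liminf\mathbb Eh_n\ge c^2\pi(f)>0$, and (1) applies.

For the lower bounds, let $\nu_j$ be uniform on $[j-1,j]\times[0,1]^{d-1}$, for $j=1,\dots,6$. The support of $\mu_p$ is convex exactly when $\{j:p_j>0\}$ is an interval of integers. Write $1_I\in\mathbb R^6$ for the indicator vector of $I\subseteq[6]$.

*Order two fails on $\mathcal U$.* Otherwise Lemma 1 gives a quadratic form $P$ with $P(1_I)\le0$ for intervals $I$, and $P(1_I)>0$ for all other nonempty sets. Consider the seven sets

$$\mathcal I=\{134,\ 245,\ 356,\ 126,\ 1235,\ 2346,\ 1456\}.$$

They are the lines of a Fano plane on $[7]$, with the lines through 7 replaced by their complements. None is an interval. Every element of $[6]$ lies in four of them, and every pair lies in two. Consequently

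$$\sum_{I\in\mathcal I}P(1_I)=2P(1_{[6]})+2\sum_{j=1}^6P(1_{\{j\}}).$$

The left side is positive and the right side is not.

*Order three fails on $\mathcal L$.* Suppose otherwise. Apply Lemma 1, taking for $A$ the vectors $1_I/|I|$ with $I$ an interval. For $B$ take increasing finite sets that exhaust the rational probability vectors whose support is not an interval. Normalize the resulting cubic forms and pass to a convergent subsequence. We obtain a cubic form $P\ne0$ such that

- $P(1_I)\le0$ for every interval $I$;
- $P\ge0$ on each face $\{p\ge0:p_j=0\}$ with $2\le j\le5$.

By Lemma 2 below, $P$ contains no monomial with all its indices in $\{1,2,3,4\}$, and none with all its indices in $\{3,4,5,6\}$. In particular, no monomial is divisible by $p_3^2$, $p_3p_4$ or $p_4^2$. Thus

$$P=P_0+p_3P_3+p_4P_4,$$

where $P_0,P_3,P_4$ depend only on $p_1,p_2,p_5,p_6$. Nonnegativity on the faces $p_4=0$ and $p_3=0$ forces $P_0,P_3,P_4\ge0$ for nonnegative arguments. So $P\ge0$ on the whole orthant, and Lemma 2 gives $P=0$, a contradiction. ∎

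It remains to prove the fact about cubic forms that was used twice.

**Lemma 2.** *Let $J$ be a finite interval of integers and let $P$ be a cubic form on $\mathbb R^J$. If $P\ge0$ on the nonnegative orthant and $P(1_I)\le0$ for every interval $I\subseteq J$, then $P=0$.*

*Proof.* Write $P=\sum c_{jkl}p_jp_kp_l$ with symmetric coefficients. Each $1_I$ minimizes $P$ on the orthant, so the partial derivatives in the directions $j\in I$ vanish there:

$$\sum_{k,l\in I}c_{jkl}=0\qquad(j\in I).\tag{5}$$

We show by induction on $|I|$ that all coefficients with indices in $I=\{a,\dots,b\}$ vanish. If $a=b$, this is (5). If $a<b$, only the coefficients involving both $a$ and $b$ remain. For $a<j<b$, equation (5) reads $2c_{jab}=0$. For $j=a$ and $j=b$ it then reads $2c_{aab}+c_{abb}=0$ and $c_{aab}+2c_{abb}=0$, so these two coefficients vanish as well. ∎

## 5. Rules with a single kernel

The kernels used so far change with $n$, and involve a bandwidth or a growing number of arguments. In the classical theory there is one kernel, with a finite expectation. We say that a U-rule has a *fixed kernel* if $h_n=h$ for all $n$, with $h$ locally Lebesgue integrable. The thresholds may still vary.

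**Theorem 4.** *A U-rule with a fixed kernel of order $m$ that is consistent on $\mathcal U$ exists if and only if $m\ge d+3$. No U-rule with a fixed kernel is consistent on $\mathcal L$.*

The kernel of order $d+3$ is bounded and affine invariant. Let $\Delta$ be the simplex with vertices $x_0,\dots,x_d$, and let $\lambda_0,\dots,\lambda_d$ be its barycentric coordinates. Put $h=0$ if $\Delta$ is degenerate, and otherwise

$$h(x_0,\dots,x_d,y,y')=\mathbb 1\{y,y'\in\Delta\}\sum_{j=0}^d\Big(\lambda_j(y)-\frac1{d+1}\Big)\Big(\lambda_j(y')-\frac1{d+1}\Big).\tag{6}$$

The two extra points turn a linear functional of $\mu$ into its square, a device familiar from Hoeffding's (1948) test of independence.

**Proposition 2.** *For $f\in\mathcal U$, the kernel (6) satisfies $\mathbb Eh\ge0$, with equality if and only if $S$ is convex.*

*Proof.* We have $\mathbb Eh=\mathbb E\|V(\Delta)\|^2$, where $\Delta$ is spanned by $d+1$ observations and

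$$V_j(\Delta)=\int_\Delta\Big(\lambda_j-\frac1{d+1}\Big)d\mu=-\frac1{\operatorname{Vol}(S)}\int_{\Delta\setminus S}\Big(\lambda_j(y)-\frac1{d+1}\Big)dy .$$

If $S$ is convex, then $V=0$.

Conversely, suppose that $\mathbb Eh=0$. By continuity, $V(\Delta)=0$ for every nondegenerate simplex with vertices in $S$. When $\Delta\setminus S$ has positive volume, this says that $\Delta\setminus S$ and $\Delta$ have the same centroid.

Since $\partial S$ has zero volume, $S$ is the closure of its interior. If $S$ is not convex, it therefore has interior points $x_0,x_1$ whose midpoint is outside $S$. Take an open ball $B\subset S$ around $x_1$, and complete $x_0,x_1$ to a nondegenerate simplex $\Delta$ with $x_2,\dots,x_d\in B$. Then $\Delta\setminus S$ has positive volume. For small $t>0$, the simplex $\Delta'=x_0+(1+t)(\Delta-x_0)$ has its vertices in $S$ and satisfies $\Delta'\setminus\Delta\subset B$. Hence $\Delta'\setminus S=\Delta\setminus S$. It follows that $\Delta$ and $\Delta'$ have the same centroid, which is false. ∎

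*Proof of Theorem 4.* By Proposition 2 and (1), the kernel (6) with $\tau_n=n^{-1/4}$ is consistent on $\mathcal U$.

Suppose now that a rule with a fixed kernel of order $m\le d+2$ is consistent on $\mathcal U$. We may take $m=d+2$ and $h$ symmetric. We shall show that $h$ is almost everywhere constant. The rule then ignores the data, which is absurd.

*Step 1: the expectation is constant on convex bodies.* Let $\vartheta(S)$ be the value of $\mathbb Eh$ under the uniform distribution on $S$. By the strong law for U-statistics (Serfling (1980), Section 5.4), consistency implies

$$\vartheta(K)\le\liminf\tau_n\le\limsup\tau_n\le\vartheta(S)$$

for every convex body $K$ and every non-convex support $S$ in the class. Take for $S$ a second convex body with a small interior ball removed, and let the radius tend to zero. This shows that $\vartheta$ has the same value on all convex bodies. After subtracting this value from $h$, we have

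$$\int_{K^m}h=0,\qquad\int_{(K\setminus B)^m}h\ge0\tag{7}$$

for every convex body $K$ and every ball $B$ whose closure is interior to $K$.

*Step 2: one variable can be localized.* Fix $K$, and for $y\in K$ put

$$\phi(y)=\int_{K^{m-1}}h(y,\cdot),\qquad H_\rho(y)=\int_{(K\cap B(y,\rho))\times K^{m-2}}|h(y,\cdot)|.$$

Let $B$ be as in (7), with diameter at most $\rho$. Separate the tuples according to whether none, one, or at least two of their points lie in $B$. Then (7) gives

$$m\int_B\phi\ \le\ m^2\int_{B^2\times K^{m-2}}|h|\ \le\ m^2\int_BH_\rho .$$

By Lebesgue's differentiation theorem, $\phi\le mH_\rho$ almost everywhere. Letting $\rho\to0$ along a sequence gives $\phi\le0$ almost everywhere. Since $\int_K\phi=0$, we conclude that $\phi=0$ almost everywhere. Thus

$$\int_{A\times K^{d+1}}h=0\quad\text{for every convex body }K\text{ and every measurable }A\subseteq K.\tag{8}$$

*Step 3: the other variables can be localized.* Let $(y,x_1,\dots,x_{d+1})$ be a Lebesgue point of $h$ whose entries are in general position. Let $K$ be the convex hull of these $d+2$ points. At most one of them fails to be a vertex of $K$, so by symmetry we may assume that all the $x_i$ are vertices. Choose linear functionals $u_i$ maximized on $K$ only at $x_i$, and put

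$$C_i=\{x\in K:u_i(x)>u_i(x_i)-t\},\qquad A=K\cap B(y,t).$$

For small $t$ these $d+2$ sets are disjoint. Each has diameter $O(t)$ and volume at least a constant times $t^d$. For every $I\subseteq[d+1]$, the set $K_I=K\setminus\bigcup_{i\in I}C_i$ is a convex body containing $A$. Inclusion–exclusion and (8) give

$$0=\sum_{I\subseteq[d+1]}(-1)^{|I|}\int_{A\times K_I^{d+1}}h=(d+1)!\int_{A\times C_1\times\dots\times C_{d+1}}h .$$

Indeed, the alternating sum retains exactly the tuples that meet all $d+1$ caps. Divide by the volume of the product set and let $t\to0$. We get $h(y,x_1,\dots,x_{d+1})=0$. Hence $h=0$ almost everywhere, as claimed.

Finally, suppose that a rule with a fixed symmetric kernel of any order $m$ is consistent on $\mathcal L$. Removing a small ball and renormalizing, as in Step 1, shows that $\mathbb E_fh$ has a common value $\tau$ for all positive Lipschitz densities on all cubes. On a given cube, the symmetric multilinear form

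$$(g_1,\dots,g_m)\mapsto\int(h-\tau)\,g_1\otimes\dots\otimes g_m$$

therefore vanishes on the diagonal over an open cone of Lipschitz functions. By polarization it vanishes identically. So $h=\tau$ almost everywhere, and the rule again ignores the data. ∎

## 6. Conclusions

The dependence on the whole sample in the statistic of Delicado, Hernández and Lugosi cannot be replaced by dependence on a bounded number of observations, within the rules studied here. The least order of a consistent U-rule is as follows.

| Class | Kernel may depend on $n$ | Fixed kernel |
|---|---|---|
| Uniform densities, $\mathcal U$ | $3$ | $d+3$ |
| Assumption 1, $\mathcal L$ | $4$ | none exists |
| $\mathcal D(c,C)$ with $c<C$ | must tend to infinity | none exists |

When $\pi(f)\ge\delta$ under the alternative, the order needed on $\mathcal D(c,C)$ is $\log(1/\delta)/\log q+O(1)$.

Between the last two rows lie the null hypotheses with Hölder densities of exponent $\alpha$, under the boundary condition of Assumption 1. The construction of Section 4, with the square replaced by an even power $s>1/\alpha$ and with threshold $1/\log M$, gives order $s+2$. We do not know whether an order proportional to $1/\alpha$ is necessary.

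## Appendix

### A lemma on polynomials on the discrete cube

For $x\in\{0,1\}^N$, let $x^i$ be $x$ with its $i$-th bit flipped. Define

$$\beta_m(N,\theta)=\sup_Q\ \mathbb P\{|Q(x^i)-Q(x)|>\theta|Q(x)|\},$$

where $x$ and $i$ are independent and uniform, and $Q$ ranges over the real polynomials of degree at most $m$. Kane (2014) proves quantitative estimates of this type in his work on the Gotsman–Linial conjecture. We need only the qualitative statement, and give a direct proof based on Erdős's (1945) antichain argument.

**Lemma 3.** *For all $m\ge0$ and $\theta>0$, $\beta_m(N,\theta)\to0$ as $N\to\infty$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $Q$ have degree at most $m$. The difference $D_iQ$ between its values at $x_i=1$ and $x_i=0$ is a polynomial of degree at most $m-1$ in the other $N-1$ variables.

Fix $t\ge2$. Choose a uniform set $I$ of $t$ coordinates, and let $\Gamma$ be the subcube through a uniform point $x$ in which these coordinates are free. We may choose $i$ uniformly from $I$. Call $\Gamma$ *regular* if

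$$|D_jQ(y^l)-D_jQ(y)|\le|D_jQ(y)|/t\qquad\text{for all distinct }j,l\in I\text{ and all }y\in\Gamma.$$

By the union bound, $\Gamma$ is irregular with probability at most $t^22^t\beta_{m-1}(N-1,1/t)$.

Condition on a regular $\Gamma$, so that $x$ is uniform on it. For each $j\in I$, the function $D_jQ$ either vanishes on $\Gamma$ or has constant sign there. Since $(1+1/t)^t<3$, it satisfies $a_j\le|D_jQ|\le3a_j$, where $a_j=\min_\Gamma|D_jQ|$. Relabel and reflect the free coordinates so that $I=[t]$, $a_1\ge\dots\ge a_t$, and $Q$ is nondecreasing in each of them.

If $a_j=0$, the event $|D_jQ(x)|>\theta|Q(x)|$ is empty. Otherwise it implies $|Q(x)|<3a_j/\theta$. Fix $x_{j+1},\dots,x_t$. The points of $\{0,1\}^j$ at which $Q$ lies in a given half-open interval of length $a_j$ form an antichain. By Sperner's theorem they have probability at most $j^{-1/2}$. The event therefore has probability at most $\lceil6/\theta\rceil j^{-1/2}$. Averaging over $j\le t$ gives

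$$\beta_m(N,\theta)\le t^22^t\,\beta_{m-1}(N-1,1/t)+\frac{2\lceil6/\theta\rceil}{\sqrt t}.$$

Let $N\to\infty$ and then $t\to\infty$. ∎
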